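# OPTIMAL GROWTH CHARTS FROM A FEW IRREGULAR VISITS

Claude

*Autonomous unpublished manuscript*

Reference centiles are often estimated from subjects who are each measured a few times at irregular ages. The dependence among these measurements is commonly thought to affect only the constant in the error of a nonparametric estimate. We show that for accurately measured smooth growth paths it changes the rate of convergence. For every fixed number of visits, we determine the minimax rates for marginal charts, joint distributions at several ages and conditional charts, up to at most logarithmic factors. For twice differentiable paths, the marginal chart has exact rate $n^{-2/5}$ with one visit per subject, $n^{-4/9}$ with two, and $(\log n/n)^{1/2}$ with three or more. A chart that is twice differentiable in $d$ prior measurements has rate $n^{-4/(4d+10-\nu)}$, where $\nu$ is the number of visits beyond $d+1$, capped at two. For marginal and joint distributions we also determine the effect of measurement error.

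**1. Introduction.** A growth chart displays the quantiles of a measurement at a given age, either in the whole population or among subjects with given earlier measurements. Cole [5] obtained conditional charts by transforming to normality. Wei and He [18] replaced normality by a quantile autoregression that can be fitted to irregularly timed data. They stressed that a subject presenting for screening will seldom share the schedule of the reference sample.

The discussion of their paper left a basic question open: how much do repeated measurements tell us about a chart when no distributional model is assumed? Carroll and Ruppert [3] asked whether conditional modeling gives efficient estimates of marginal charts. Wei and He [19] replied that the prior path might help. They added that efficiency bounds for longitudinal quantile models were lacking, and that even for a median it was unclear whether the usual estimate can be uniformly improved. Thompson [16] observed that a linear adjustment for past values can be biased, so the question also arises for conditional charts.

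The existing theory suggests that little can be gained. Lin and Carroll [11] found that conventional kernel estimates do best by ignoring within-subject correlation, and Wang [17] showed how to use it to reduce the variance by a constant factor. Kim and Cho [9] studied weighting schemes for quantile regression. Cai and Yuan [1] proved that with $n$ subjects, $m$ random visits each and a fixed error variance, a mean of smoothness $r$ has minimax rate $(nm)^{-r/(2r+1)}+n^{-1/2}$. For bounded $m$ this is the cross-sectional rate; see also [8, 10, 12]. Marginal distributions estimated from unlinked observations are studied in [20].

The lower bound in [1] has a constant that depends on the variance of the measurement error. Height and weight, however, are measured with errors that are small compared with the differences between children. We therefore let the error size be a parameter, which may be zero.

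The answer is then quite different. Take twice differentiable paths observed without error. Three visits per subject give the whole marginal chart within a factor $(\log n)^{1/2}$ of the accuracy available from complete paths, and two visits do not. A joint distribution function at $p$ ages is estimable at a nearly parametric rate if and only if $m\ge 2p$ for even $p$, or $m\ge 2p+1$ for odd $p$. For a conditional chart, exactly two visits beyond the necessary minimum improve the exponent. These are special cases of matching upper and lower bounds for general smoothness, which to our knowledge are new.

Several of our tools have familiar sources. Improving cross-sectional estimates by repeated measurements goes back to Patterson [13]. Our estimator uses the augmented weighting of [14], the multilevel telescoping of [6] and the sparse tensor products of [15]. It also uses the fact, central to [2], that a smooth edge is concentrated in a cone of frequencies. The last step of the lower bound is a variant of the van Trees argument [7].

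Section 2 describes the model, and Section 3 gives the minimax rates. Section 4 constructs the estimator. Section 5 discusses implications and limitations, and Section 6 contains the proofs.

**2. A nonparametric model.** Suppose that we observe $(T_{i,j},Y_{i,j})$, where

$$(2.1)\qquad Y_{i,j}=X_i(T_{i,j})+\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$

and $m$ is fixed. The visits of a subject are labeled in random order. For $r>0$ put $\ell=\lceil r\rceil-1$. Let $\mathcal H^r(M)$ consist of the functions $f$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $M$ and which satisfy $|f^{(\ell)}(u)-f^{(\ell)}(u')|\le M|u-u'|^{r-\ell}$.

ASSUMPTION 1. The paths $X_i$ are i.i.d., with an arbitrary distribution on $\mathcal H^r(1)$.

ASSUMPTION 2. The times $T_{i,j}$ are i.i.d., with an unknown density on $[0,1]$ that is bounded below by $c_T\in(0,1]$.

ASSUMPTION 3. The errors $\varepsilon_{i,j}$ are i.i.d., with an unknown distribution on $[-\sigma,\sigma]$, where $0\le\sigma\le1$. Paths, times and errors are independent.

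A new subject is measured at fixed ages $0<t_1<\dots<t_p<1$, where $p\le m$, giving $Y^*_l=X(t_l)+\varepsilon^*_l$. Let $F$ be the distribution function of $(Y_1^*,\dots,Y_p^*)$, and let $\|\cdot\|_1$ be the norm of $L^1([-3,3]^p)$. The minimax risk is

$$R_n=\inf_{\hat F}\,\sup E\|\hat F-F\|_1,$$

where the supremum is taken under Assumptions 1–3. Estimators may be randomized and may depend on the constants in the assumptions.

When $p=1$, $R_n$ is also the minimax risk for the quantile function $Q$ under the loss $\int_0^1|\hat Q(\tau)-Q(\tau)|\,d\tau$. Indeed, the rearrangement [4]

$$(2.2)\qquad \hat Q(\tau)=-3+\int_{-3}^3 1\{\hat F(y)<\tau\}\,dy$$

has loss at most $\|\hat F-F\|_1$. Conversely, for uniform $U$, the distribution function of $\hat Q(U)$ has $L^1$ error at most the loss of $\hat Q$.

For conditional charts put $d=p-1\ge1$. Let $C(y|x)$ and $Q(\tau|x)$ be the distribution and quantile functions of $Y_p^*$ given $(Y_1^*,\dots,Y_d^*)=x$.

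ASSUMPTION 4. The vector $(Y_1^*,\dots,Y_d^*)$ has a density $f$. For every $y$, the function $x\mapsto H(x,y)=f(x)C(y|x)$ has Hölder norm of order $s>0$ on $\mathbb R^d$ at most $L$, where $L$ is a sufficiently large constant.

Under Assumptions 1–4 we define

$$R_n^c=\inf_{\hat Q}\,\sup E\int\!\!\int_0^1|\hat Q(\tau|x)-Q(\tau|x)|\,d\tau\,f(x)\,dx .$$

Throughout, $n$ is large. The constants in $\lesssim$ and $\asymp$ may depend on $m,r,s,L,c_T$ and the $t_l$, but not on $n$ or $\sigma$. We write $\approx$ for equality up to a constant and a power of $\log n$.

**3. Minimax rates.** Let $\mathbb D=\{1,\frac12,\frac14,\dots\}$, and put

$$\alpha_j=\min\{1,(r-j+1)_+\},\qquad \alpha=\alpha_1,\qquad \kappa_k=\sum_{j=1}^{k-1}(2\alpha_j-1)_+ .$$

For $D=(D_1,\dots,D_{k-1})\in\mathbb D^{k-1}$, let $|D|=\prod_jD_j$ and $\Delta_D=\sigma+\prod_jD_j^{\alpha_j}$, where empty products equal 1. For $h,b\in\mathbb D$ define

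$$(3.1)\qquad I_k(h)=\sum_{h\le D_1\le\dots\le D_{k-1}}\frac{|D|}{\Delta_D^2},\qquad V_k(h,b)=\frac1{h\{b^{-1}+bI_k(h)\}} .$$

Here $\Delta_D$ is the error in predicting a measurement from visits at distances $D_1,\dots,D_{k-1}$, and $|D|$ is the order of the probability of such visits. Thus $I_k$ is the average precision with which $k-1$ visits predict another one.

A *block* is a pair $(h,b)\in\mathbb D^2$ with $h^\alpha\le b$. It represents detail at scale $h$ in age and scale $b$ in the measurement. We call it a *root* if $(2h)^\alpha>b$; for $r\ge1$ this means $h=b$. Its amplitude $a$ and its variance $v_k$ with $k$ visits are

$$(a,v_k)=(b,\,b/h)\quad\text{for a root},\qquad (a,v_k)=(h^r,\,V_k(h,b))\quad\text{otherwise}.$$

Note that $a\le b$. For a $p$-tuple of blocks $\lambda=((h_l,b_l))_{l\le p}$, let

$$a_\lambda=\prod_{l=1}^p a(h_l,b_l),\qquad v_\lambda=\min_{k_l\ge1,\ \sum k_l\le m}\ \prod_{l=1}^p v_{k_l}(h_l,b_l).$$

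The minimum selects the best division of a subject's visits among the $p$ ages.

3.1. *Joint distributions.* Differences of $F$ give the charts for groups defined by ranges of earlier measurements, such as those used for model checking in [18].

THEOREM 3.1. *Let $\rho_n=\sup_\lambda\min\{a_\lambda,(v_\lambda/n)^{1/2}\}$. For all $r>0$, $m\ge p\ge1$ and $\sigma\in[0,1]$,*

$$\rho_n\lesssim R_n\lesssim\rho_n(\log n)^{2p}.$$

*In particular, if $r=2$ and $\sigma=0$, then $R_n\approx n^{-2/(4+\gamma)}$, where*

$$\gamma=\begin{cases}2-m/p,& p\le m<2p,\\ 1/(2p),& m=2p\text{ and }p\text{ is odd},\\ 0,&\text{otherwise.}\end{cases}$$

In this case the numbers of visits needed for a nearly parametric rate at $p=1,2,3,4,\dots$ ages are $3,4,7,8,\dots$.

3.2. *Marginal charts.* For one age we can be more precise.

THEOREM 3.2. *Let $p=1$.*

(i) *If $m\le2$ or $r<2$, then for all $\sigma\in[0,1]$,*

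$$R_n\asymp\varrho_n:=\sup_{h\in\mathbb D}\min\big\{h^r,\ \big(nh\,I_m(h)^{1/2}\big)^{-1/2}\big\}.$$

(ii) *If $m\ge3$, $r\ge2$ and $\sigma=0$, then $n^{-1/2}\lesssim R_n\lesssim(\log n/n)^{1/2}$. If also $m=3$ or $r<5/2$, then $R_n\asymp(\log n/n)^{1/2}$.*

(iii) *Suppose that $F$ has a bounded density and that $|F(y)-\tau|\ge c|y-Q(\tau)|$ on $[-3,3]$ for some $c>0$. Then the upper bounds in* (i) *and* (ii) *are attained for $E|\hat Q(\tau)-Q(\tau)|$, with constants that also depend on $c$ and the density bound.*

Repeated visits thus multiply the effective sample size by the square root of the precision $I_m$. Table 1 evaluates (i) by means of Lemma 6.1(c). At $r=1/2$ with $m\ge2$, and at $r=3/2$ with $m\ge3$, the neighboring exponents agree and $n$ is replaced by $n(\log n)^{1/2}$.

TABLE 1. *Rates in Theorem* 3.2(i) *when* $\sigma=0$

| Visits and smoothness | Order of $R_n$ |
|---|---|
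| $m=1$, or $r<1/2$ | $n^{-r/(2r+1)}$ |
| $m\ge2$, $1/2<r\le1$ | $n^{-2r/(2r+3)}$ |
| $m=2$, $r\ge1$; or $m\ge3$, $1\le r<3/2$ | $n^{-2r/(4r+1)}$ |
| $m\ge3$, $3/2<r<2$ | $n^{-r/(r+2)}$ |

To illustrate the effect of measurement error, let $m=2$ and $r\ge1$. Then $I_2(h)\asymp(\sigma+h)^{-1}$, so

$$(3.2)\qquad R_n\asymp n^{-2r/(4r+1)}+(\sigma^{1/2}/n)^{r/(2r+1)} .$$

3.3. *Conditional charts.* Put $\underline b_\lambda=\min_{l\le d}b_l$ and $\Pi_\lambda=\prod_{l\le d}b_l$.

THEOREM 3.3. *Let $r\ge1$, $s>0$, $\sigma=0$ and $m\ge d+1$. Then*

$$R_n^c\approx\rho_n^c:=\sup_\lambda\min\Big\{\underline b_\lambda^{\,s},\ \frac{a_\lambda}{\Pi_\lambda},\ \frac{(v_\lambda/n)^{1/2}}{\Pi_\lambda}\Big\}.$$

*In particular, if $r=s=2$ and $\nu=\min\{2,m-d-1\}$, then*

$$R_n^c\approx n^{-4/(4d+10-\nu)} .$$

For $\nu=0$ this is the usual rate for smoothing in $d+1$ ages and $d$ prior values. Each of the next two visits improves the exponent. With complete paths, kernel smoothing would attain $n^{-2/(4+d)}$, so no bounded number of visits matches complete paths when $d\ge1$.

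**4. The estimator.** We decompose $F$ into blocks and estimate each block without bias. One visit near the target age supplies an observation, and other visits of the same subject remove most of its variance.

4.1. *Decomposition.* Let $K$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Phi(y)=\int_{-\infty}^yK$, $\psi_1=\Phi$, and $\psi_b(y)=\Phi(y/b)-\Phi(y/(2b))$ for $b<1$. Let $\chi$ be a $C^\infty$ function supported in $(0,1)$ and equal to 1 near each $t_l$. Fix $M\ge2$ so large that $\mathcal H^r(M)$ contains all the polynomials (4.2) below, and put $K_h(x)=(8M/h)K(8Mx/h)$.

For an age $t=t_l$ and a block $(h,b)$, let $W(u)=\chi(u)K_h(u-t)$ if the block is a root, and $W(u)=\chi(u)(K_h-K_{2h})(u-t)$ otherwise. For a path $g$ define

$$Bg(y)=\int_0^1W(u)\,\psi_b(y-g(u))\,du .$$

The sum over $h$ telescopes to $\psi_b(y-g(t))$. The further sum over $b$ telescopes to $1\{g(t)\le y\}$ for $y\ne g(t)$. Writing $B_l$ for the block $(h_l,b_l)$ at age $t_l$, we obtain

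$$(4.1)\qquad F=\sum_\lambda F_\lambda,\qquad F_\lambda(y)=E\prod_{l=1}^pB_l(X+\varepsilon_l^*)(y_l).$$

Lemma 6.2 will show that the series converges absolutely in $L^1$.

4.2. *One block.* Suppose for now that the visit times are uniform, and take $k$ visits $(T_j,Y_j)$, $0\le j<k$, of one subject. Let $J$ be the part of the sum $I_k(h)$ in which $\Delta_D\le b$. If the block is a root or $J\le b^{-2}$, use

$$\hat B(y)=W(T_0)\,\psi_b(y-Y_0).$$

Otherwise $k\ge2$. Fix $c_1>0$ with $t_p+2mc_1<1$. For each $D$ occurring in $J$, let $E_D$ be the event

$$2jD_j\le (T_j-t)/c_1<(2j+1)D_j,\qquad 1\le j<k .$$

These events are disjoint and have probabilities $c_1^{k-1}|D|$. Set $w=c_1^{1-k}J^{-1}\Delta_D^{-2}$ on $E_D$, and $w=0$ off their union, so that $Ew=1$. With $q=\min\{k-1,\ell+1\}$, predict the path by

$$(4.2)\qquad \tilde X(u)=\sum_{i=1}^q\operatorname{clip}(Y[T_1,\dots,T_i])\prod_{j=1}^{i-1}(u-T_j),$$

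where brackets denote divided differences and clip is truncation to $[-1,1]$. Then use

$$(4.3)\qquad \hat B(y)=w\Big[W(T_0)\big\{\psi_b(y-Y_0)-\psi_b(y-\tilde X(T_0))\big\}+B\tilde X(y)\Big].$$

4.3. *Combining the blocks.* For each $\lambda$, choose disjoint groups of visit labels whose sizes $k_1,\dots,k_p$ attain $v_\lambda$. Let $\hat F_\lambda(y)$ be the average over subjects of $\prod_l\hat B_l(y_l)$, where $\hat B_l$ uses the $l$th group. Put $\eta=(\log^2n/n)^\alpha$. The estimate $\hat F$ is the sum of those $\hat F_\lambda$ for which $a_\lambda\ge\max\{\eta,(v_\lambda/n)^{1/2}\}$, truncated to $[0,1]$.

4.4. *Unknown visit density.* In general we first relabel the times. Divide $[0,1]$ into $\lceil n/\log^2n\rceil$ equal bins, and generate a Binomial$(nm,c_T/2)$ number of independent uniform points. Match them to distinct visits, choosing uniformly among the matchings that preserve bins. If there is no such matching, choose uniformly among all matchings. Keep the subjects whose $m$ visits are all matched, replace their times by the matched points, and proceed as above. If no subject is kept, set $\hat F=0$.

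**5. Further discussion.**

5.1. *Longitudinal versus cross-sectional data.* Suppose that $r=2$ and the measurements are exact. For a marginal chart, $n$ subjects seen three times are then worth about $(n/\log n)^{5/4}$ subjects seen once. For fixed $\sigma>0$, (3.2) returns to the classical exponent, but the second visit multiplies the effective sample size by a factor of order $\sigma^{-1/2}$. The gain comes from subjects who happen to have several visits near the target age. Irregular timing is therefore a source of information, and the results should not be applied to protocols that keep visits far apart.

5.2. *Limitations.* The estimator uses $r$, $s$ and $\sigma$, and we have not studied adaptation, boundary ages, informative visit times or finite sample performance. Theorem 3.3 is proved only for exact measurements. The powers of $\log n$ in Theorems 3.1 and 3.3 are not determined. A gap of $(\log n)^{1/2}$ also remains in Theorem 3.2(ii) when $m\ge4$ and $r\ge5/2$.

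**6. Technical proofs.**

6.1. *Proof of Theorem* 3.1. We use five lemmas. The first three give the upper bound.

LEMMA 6.1. (a) *$I_k(h)$ is nondecreasing in $k$ and nonincreasing in $h$, and $1/4\le I_k(h)\lesssim(\sigma+h^r)^{-2}$. Hence $V_k(h,b)\asymp b/h$ when $b\lesssim\sigma+h^r$.*

(b) *For $h'\le h$, $I_k(h')\lesssim(h/h')^{\kappa_k}\log(2h/h')\,I_k(h)$.*

(c) *If $\sigma=0$, then $I_k(h)\asymp h^{-\kappa_k}$, with an extra factor $\log(2/h)$ if $\alpha_j=1/2$ for some $j<k$.*

PROOF. Appending $D_k=1$ leaves a term unchanged, and the term with all $D_j=1$ is at least $1/4$. Also $\sum_D|D|\le2^{k-1}$, and $\Delta_D\ge\sigma+h^r$ because $\sum\alpha_j\le r$. This gives (a).

For (b), put $D_j'=\max(D_j,h)$. The term for $D$ is at most the term for $D'$ times $\prod_j(D_j'/D_j)^{2\alpha_j-1}$. Sum these geometric series, noting that at most one $\alpha_j$ equals $1/2$.

In (c) the terms are $\prod_jD_j^{1-2\alpha_j}$. For the upper bound, drop the ordering. For the lower bound, take $D_j=h$ when $\alpha_j>1/2$ and $D_j=1$ when $\alpha_j<1/2$. □

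Put $\omega_b(y)=(1+|y|/b)^{-2}$, and let $\Lambda(x)$ denote any function of the form $C(1+|x|)^C$. We need two properties of $\psi_b$. Its distributional Fourier transform is supported in $[-2/b,2/b]$. Also, for $y$ in a fixed bounded set and each fixed $j\ge0$,

$$(6.1)\qquad |\psi_b^{(j)}(y-y')|\le b^{-j}\Lambda(x)\,\omega_b(y)\qquad\text{whenever }|y'|\le b\Lambda(x).$$

For $b<1$ this follows from rapid decay, and for $b=1$ from $\omega_1(y)\asymp1$.

LEMMA 6.2. *If $g\in\mathcal H^r(M)$ and $|y|\le3$, then $|Bg(y)|\lesssim(a/b)\,\omega_b(y-g(t))$.*

PROOF. Write $u=t+hx$ and $\omega=\omega_b(y-g(t))$. Since $|g(u)-g(t)|\le Mh^\alpha|x|^\alpha\le b\Lambda(x)$, (6.1) settles the case of a root. Otherwise,

$$Bg(y)=\int(K_1-K_2)(x)\,\chi(t+hx)\,\psi_b(y-g(t+hx))\,dx .$$

By (6.1), replacing $g$ by its Taylor polynomial of degree $\ell$ at $t$ costs $O(h^r\omega/b)$. Replacing $\chi$ by 1 then costs $O(h^r\omega)$, by the decay of $K$. If $r\le1$, the remaining integral vanishes because $\int(K_1-K_2)=0$.

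If $r>1$, then $h\le b$. The Taylor polynomial is $g(t)+g'(t)hx+h^2P(x)$, where $P$ is a polynomial with bounded coefficients. Expand $\psi_b$ to order $\ell$ in $h^2P(x)$. The remainder contributes $O((h^2/b)^{\ell+1}\omega)=O(h^r\omega)$. Every other term is a polynomial in $x$ times $\psi_b^{(j)}(y-g(t)-g'(t)hx)$, so its Fourier transform is supported in $[-2M,2M]$. The transform of $K_1-K_2$ vanishes on $[-4M,4M]$, and these terms therefore integrate to zero. □

LEMMA 6.3. *Let the times be uniform. Let $\mathcal G$ be generated by $X$ and the error $\varepsilon_0$ at $T_0$, and put $Y^*=X(t)+\varepsilon_0$. For $|y|\le3$,*

$$E[\hat B(y)\,|\,\mathcal G]=B(X+\varepsilon_0)(y),\qquad E[\hat B(y)^2\,|\,\mathcal G]\lesssim(v_k/b)\,\omega_b(y-Y^*)^2 .$$

*Moreover, there is a function $\Gamma$ of the times, with $E\Gamma\lesssim1$, such that changing each $Y_j$ by at most $\eta\le b$ changes $\hat B(y)$ by $O(\Gamma\eta b^{-1}\omega_b(y-Y^*))$. Both before and after the change, $|\hat B|\lesssim\Gamma$.*

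PROOF. Put $x_0=(T_0-t)/h$, $\omega=\omega_b(y-Y^*)$ and $\Gamma=w\{1+|W(T_0)|\Lambda(x_0)\}$, where $w=1$ for the first estimator in Section 4.2. The factor in braces is independent of $w$, and has mean $O(1)$ and second moment $O(1/h)$. Also $|Y_0-Y^*|\le b\Lambda(x_0)$ and

$$J\le I_k(h)\le J+2^{k-1}b^{-2}.$$

For the first estimator we thus have $v_k\asymp b/h$. Its mean is immediate, and the other assertions follow from (6.1).

For (4.3) we have $v_k\asymp(hbJ)^{-1}$. Integration over $T_0$ cancels the two terms containing $\tilde X$, and $Ew=1$ then gives the mean. We claim that on $E_D$,

$$(6.2)\qquad |\tilde X(u)-X(u)|\le\Delta_D\,\Lambda(x),\qquad u=t+hx .$$

We have $|u-T_j|\le D_j\Lambda(x)$ because $D_j\ge h$. The interpolant of $X$ at $T_1,\dots,T_q$ has error at most $\prod_{j\le q}|u-T_j|^{\alpha_j}$. For $q\le\ell$ this is the usual remainder bound. For $q=\ell+1$, write the error as

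$$\big(X[T_1,\dots,T_\ell,u]-X[T_1,\dots,T_\ell,T_{\ell+1}]\big)\prod_{j\le\ell}(u-T_j)$$

and apply the Hermite–Genocchi formula to $X^{(\ell)}$.

The Newton coefficients of this interpolant lie in $[-1,1]$, so clipping cannot increase the error in estimating them. Since $|T_j-T_{j'}|\ge c_1D_j$ for $j'<j$, the measurement errors change the $i$th coefficient by $O(\sigma/(D_2\cdots D_i))$. This coefficient multiplies a product of size at most $D_1\cdots D_{i-1}\Lambda(x)$, and $D_1\le D_i$. This proves (6.2). It also shows that changing the responses by $\eta$ changes $\tilde X(u)$ by at most $\eta\Lambda(x)$.

Now $h^r\le\Delta_D\le b$ on $E_D$. By (6.1), (6.2) and Lemma 6.2 applied to $\tilde X$, we get $|\hat B(y)|\lesssim\Gamma\Delta_D\,\omega/b$. Since $E[w^2\Delta_D^2]=c_1^{1-k}/J$, the second moment bound follows. The last assertions follow from (6.1) with $j=0,1$. □

For the lower bounds we construct a baseline model. Let $\phi$ be a $C^\infty$ function with $1_{[-1/2,1/2]}\le\phi\le1_{(-1,1)}$. Let $\pi$ be the density proportional to $(1-x^2)_+^N$, for a fixed integer $N\ge3$. Define

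$$g_{A,j}(x)=c_0A^r(x/A)^j\phi(x/A),\qquad Z=\sum_{A,j}\zeta_{A,j}\,g_{A,j},$$

where the $\zeta_{A,j}$ are i.i.d. with density $\pi$. The sum is over $0\le j\le\ell$ and all $A\in\mathbb D$ down to the smallest $h$ that will be used. For $A=1$ we also include $\ell<j\le m$.

The derivatives of $Z$ up to order $\ell$ are $O(c_0)$. For $A<1$, the function $g_{A,j}^{(\ell+1)}$ vanishes unless $A/2\le|x|\le A$. Hence $|Z^{(\ell+1)}(x)|\lesssim c_0|x|^{r-\ell-1}$, and by integration $Z^{(\ell)}$ is Hölder of order $r-\ell$ with constant $O(c_0)$.

Choose disjoint windows $t_l+\delta[-1,1]\subset(0,1)$. Set $X(t_l+\delta x)=Z_l(x)$ for independent copies $Z_l$ of $Z$, and $X=0$ elsewhere. For a small constant $c_0$ we have $X\in\mathcal H^r(1)$. Let the times be uniform, and let each error be $\sigma\xi$, where $\xi$ has density $\pi$.

Consider one window, and condition on its containing $k$ visits. Number their rescaled positions so that $|x_1|\le\dots\le|x_k|$. Given $h,b\in\mathbb D$ and a center $z\in(b/2)\mathbb Z\cap[-1,1]$, put $\phi_z(y)=\phi((y-z)/b)$ and

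$$S_z=(2N+2)\,\zeta_{h,0}\,\phi_z(Z(0))-c_0h^r(1-\zeta_{h,0}^2)\,\phi_z'(Z(0)).$$

Let $G_z(y)=E[S_z1\{Z(0)+\varepsilon^*\le y\}]$. A bar will denote conditional expectation, in the baseline model, given a subject's times and measurements.

LEMMA 6.4. (a) *We have $ES_z=0$, $\sum_z|S_z|\lesssim1+h^r/b$ and*

$$G_z(y)=-c_0h^rE[(\phi_zf_h)(y-\varepsilon^*)],$$

*where $f_h\ge0$ has uniformly bounded derivatives up to order $N-1$. There is a constant $y_0>0$ such that $-G_z(y)\gtrsim h^r$ whenever $b\ge\sigma$, $|y|\le y_0$ and $|y-z|\le b/4$.*

(b) *$\bar S_z=0$ unless $k\ge1$ and $|x_1|<h$. For $k\ge1$ and $h'\le h$,*

$$E[\bar S_z^2\,1\{|x_1|\le h'\}]\lesssim(h'/h)\,h^{2r}/V_k(h,b).$$

(c) *If $h=1$, then $E\bar S_z^2\lesssim\log^m(2/b)$.*

PROOF. Condition on the times, which are almost surely distinct. Let $\boldsymbol\pi$ be the joint density of the $\zeta$'s and the $k$ error variables $\xi$. Put $U=(1-\zeta_{h,0}^2)\phi_z(Z(0))$. For a direction $\mathbf u$ in the space of these variables, define

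$$S(\mathbf u)=-\partial_{\mathbf u}(U\boldsymbol\pi)/\boldsymbol\pi .$$

Then $S_z=S(\mathbf e)$, where $\mathbf e$ is the coordinate direction of $\zeta_{h,0}$. Integration by parts gives

$$(6.3)\qquad E[S(\mathbf u)\Psi]=E[U\,\partial_{\mathbf u}\Psi]\qquad\text{for smooth }\Psi .$$

Taking $\Psi$ to be a function of $Z(0)$ gives $ES_z=0$ and the formula for $G_z$, with $f_h(y)\,dy=E[1-\zeta_{h,0}^2;\,Z(0)\in dy]$. The function $f_h$ is a convolution of symmetric log-concave functions, and so is symmetric and unimodal. The factor coming from $\zeta_{1,0}$ bounds it and its derivatives uniformly. Since it has constant mass and support in $[-1,1]$, it is bounded below on a fixed interval $[-2y_0,2y_0]$. If $b\ge\sigma$, the event $|\varepsilon^*|\le\min(b/4,y_0)$ has probability bounded below, which gives the bound on $-G_z$. The supports of the $\phi_z$ have bounded overlap, and (a) follows.

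Call $\mathbf u$ *admissible* if it changes the $k$ measurements in the same way as $\mathbf e$, that is, by $c_0h^r\phi(x_j/h)$. Applying (6.3) to functions of the measurements shows that $\bar S_z$ is then also the conditional expectation of $S(\mathbf u)$. Hence, given the times,

$$(6.4)\qquad E\bar S_z^2\le ES(\mathbf u)^2\lesssim b\,|\mathbf u|^2+b^{-1}(\partial_{\mathbf u}Z(0))^2 .$$

To verify the last step, write $S(\mathbf u)=-\partial_{\mathbf u}U-U\partial_{\mathbf u}\log\boldsymbol\pi$. Given the other variables, this vanishes unless $\zeta_{1,0}$ lies in an interval of length $O(b)$. Integrate first over $\zeta_{1,0}$, using the boundedness of $\pi$ and $\pi'^2/\pi$. The remaining coordinate scores are independent and centered, with a common finite variance, and (6.4) follows.

If $k=0$ or $|x_1|\ge h$, then $\mathbf u=0$ is admissible. Otherwise, for $j<k$ let $D_j$ be the smallest element of $\mathbb D$ that is at least $\max(h,|x_{j+1}|)$, and put $D_k=1$. We shall find an admissible $\mathbf u$ with

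$$(6.5)\qquad |\mathbf u|\lesssim h^r/\Delta_D,\qquad|\partial_{\mathbf u}Z(0)|\lesssim h^r .$$

Let $q=\min(k,\ell+1)$, so that $\prod_jD_j^{\alpha_j}=D_1\cdots D_{q-1}D_q^{r-q+1}$. If $\sigma$ is at least this product, move only the error variables. If $\sigma$ is smaller and $D_q\le4h$, take $\mathbf u=\mathbf e$.

In the remaining case put $A=D_q/2\ge4h$. Let $P$ be the polynomial of degree less than $q$ that interpolates $\varphi=\phi(\cdot/h)$ at $x_1,\dots,x_q$. Then $P(x)\phi(x/A)$ agrees with $\varphi$ at all $k$ visits, because $\phi(\cdot/A)=1$ on $[-h,h]$ and $|x_j|>A$ for $j>q$. Define $\mathbf u$ by expanding $c_0h^rP(x)\phi(x/A)$ in the $g_{A,j}$.

To bound $P$, fix $i\le q$, and let $x_1,\dots,x_{i'}$ be those of $x_1,\dots,x_i$ that lie in $[-2h,2h]$. Since $\varphi$ vanishes at the others,

$$\varphi[x_1,\dots,x_i]=\tilde\varphi[x_1,\dots,x_{i'}],\qquad\tilde\varphi(x)=\varphi(x)\prod_{i'<j\le i}(x-x_j)^{-1}.$$

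The derivative of $\tilde\varphi$ of order $i'-1$ is $O(h^{1-i'}\prod_{i'<j\le i}|x_j|^{-1})$. Therefore $|\varphi[x_1,\dots,x_i]|\lesssim(D_1\cdots D_{i-1})^{-1}$. As $|x_j|\le D_j\le2A$ for $j<q$, Newton's formula gives $|P(0)|\lesssim1$. It also bounds the coefficients of $P$ in powers of $x/A$ by $O(A^{q-1}/(D_1\cdots D_{q-1}))$. This proves (6.5).

The probability that $|x_1|\le h'$ and that $D$ takes a given value is $O(h'|D|)$. Summing (6.4) over $D$ gives the bound $h^{2r}h'\{bI_k(h)+b^{-1}\}$, which is (b).

For (c), use either $\mathbf e$ or the direction that moves $Z$ by $c_0\phi(x)\{1-\prod_{j\le k}(1-x/x_j)\}$. The latter is admissible, leaves $Z(0)$ fixed and has norm $O(\prod_j|x_j|^{-1})$. So (6.4) gives a bound of order

$$\min\Big\{b^{-1},\ b\prod_jx_j^{-2}\Big\}\le\prod_j\max(|x_j|,b)^{-1},$$

whose mean is $O(\log^m(2/b))$. □

LEMMA 6.5. *Let $S_\iota$ be finitely many centered functions of the path coefficients, with $\sum_\iota|S_\iota|\le1/2$. Reweight the baseline law of these coefficients by $1+\sum_\iota\theta_\iota S_\iota$, and give the $\theta_\iota$ independent priors $\pi$. If a vector $\mathbf v$ satisfies*

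$$|\mathbf v|^2+nE\Big(\sum_\iota \mathbf v_\iota\bar S_\iota\Big)^2\lesssim1,$$

*then any affine parameter $c+\sum_\iota\theta_\iota c_\iota$ has Bayes risk $\gtrsim|\sum_\iota \mathbf v_\iota c_\iota|$ under absolute loss.*

PROOF. After multiplying $\mathbf v$ by a constant, we may take the left side of the hypothesis to be as small as we wish. One subject's data have density $p_\theta=1+\sum\theta_\iota\bar S_\iota\ge1/2$ relative to the baseline. So the squared Hellinger distance between $p_\theta$ and $p_{\theta+\mathbf v}$ is at most $E(\sum \mathbf v_\iota\bar S_\iota)^2$ when both parameters lie in the support of the prior. The squared Hellinger distance between the prior and its shift by $\mathbf v$ is $O(|\mathbf v|^2)$, since $\pi$ has finite Fisher information.

Writing $\pi(\theta)$ for the prior density, the joint densities $\pi(\theta)p_\theta^{\otimes n}$ and $\pi(\theta+\mathbf v)p_{\theta+\mathbf v}^{\otimes n}$ therefore have affinity at least $1/2$. Their minimum has mass at least $1/8$. Express the Bayes risk once with each density, add the two expressions, and apply the triangle inequality. □

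PROOF OF THEOREM 3.1. *Upper bound.* For each $h$ there are $O(\log(2/h))$ blocks. Hence $\sum_\lambda a_\lambda^\vartheta<\infty$ for every $\vartheta\in(0,1)$, and $\sum_{a_\lambda<\eta}a_\lambda\lesssim\eta^{1-\vartheta}$. There are $O(\log^{2p}n)$ tuples with $a_\lambda\ge\eta$.

Lemma 6.2 gives $\|F_\lambda\|_1\lesssim a_\lambda$. With uniform times, the $p$ factors $\hat B_l$ are independent given $X$ and their errors $\varepsilon_0$. By Lemma 6.3, $\hat F_\lambda$ is unbiased, with integrated variance $O(v_\lambda/n)$. Thus

$$(6.6)\qquad E\|\hat F-F\|_1\lesssim\sum_{a_\lambda\ge\eta}\min\{a_\lambda,(v_\lambda/n)^{1/2}\}+\eta^{1-\vartheta}.$$

Now consider the relabeling of Section 4.4. The $nm$ true times are exchangeable, so, given the generated points, the matching is uniform among all matchings. It is also independent of the paths and errors. Each visit is therefore matched independently with probability $c_T/2$, and the new times are i.i.d. uniform. If the retained paths were evaluated at the new times, with the same errors, we would have an exact sample from the uniform design.

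By Chernoff's bound, with probability $1-O(n^{-2})$ at least $(c_T/2)^mn/2$ subjects are retained and every bin contains more visits than generated points. On this event the actual responses differ from those of the exact sample by at most $\eta$. Every tuple in use has $b_l\ge a_\lambda\ge\eta$ for all $l$. By Lemma 6.3, the resulting change in each $\hat F_\lambda$ has expected $L^1$ norm $O(\eta)$. Since $\hat F$ is bounded, (6.6) holds under Assumption 2.

It remains to see that $\eta^{1-\vartheta}\lesssim\rho_n$ for small $\vartheta$. Taking all blocks equal to $(1,1)$ gives $\rho_n\gtrsim n^{-1/2}$, which suffices if $r>1/2$. If $r\le1/2$, then $I_k(h)\lesssim\log(2/h)$. Changing one block to $(h,1)$ gives $\rho_n\gtrsim(n\log n)^{-r/(2r+1)}$, which again suffices.

*Lower bound.* We show that for arbitrary $(h_l,b_l)\in\mathbb D^2$,

$$(6.7)\qquad R_n\gtrsim\epsilon:=\min\Big\{\prod_lh_l^r,\ \min_{k_l\ge1,\ \sum k_l\le m}\Big(n^{-1}\prod_lV_{k_l}(h_l,b_l)\Big)^{1/2}\Big\}.$$

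By Lemma 6.1(a), we may increase $b_l$ until $b_l\ge\max(\sigma,h_l^r)$, losing at most a constant. For each tuple $\mathbf z$ of centers let

$$S_{\mathbf z}=\mu\prod_lS_{l,z_l},\qquad\mu=c\,\epsilon\prod_lh_l^{-r},$$

where the subscript $l$ indicates the window. For small $c$ we have $\sum_{\mathbf z}|S_{\mathbf z}|\le1/2$. The reweighted models satisfy Assumptions 1–3, and the coefficient of $\theta_{\mathbf z}$ in $F(y)$ is $\mu\prod_lG_{l,z_l}(y_l)$.

Given which visits fall in which windows, the windows are independent and $\bar S_{\mathbf z}$ factorizes. It vanishes if some window is empty. Lemma 6.4(b) thus gives $nE\bar S_{\mathbf z}^2\lesssim1$. For $y\in[-y_0,y_0]^p$, apply Lemma 6.5 with the coordinate vector of the nearest $\mathbf z$. By Lemma 6.4(a), the Bayes risk for $F(y)$ is $\gtrsim\epsilon$. The prior does not depend on $y$, so integration proves (6.7).

If $r<1$, a root has $a\asymp h^r$ and $v_k\asymp V_k$. If $r\ge1$, a root has $v_k=1\asymp V_k(1,1)$, and replacing it by $(1,1)$ does not decrease its amplitude. Hence (6.7) implies $R_n\gtrsim\rho_n$.

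*The case $r=2$, $\sigma=0$.* Put $\beta=b/h\ge1$. By Lemma 6.1(c), every block has

$$(6.8)\qquad v_1\asymp\beta,\qquad v_2\asymp\min(\beta,1/b),\qquad v_k\asymp1/\beta\quad(k\ge3).$$

As above, we may replace roots by $(1,1)$, so that $a_\lambda=\prod_lh_l^2$. Let $j=m-p$, and suppose first that $j\le p+1$. Give three visits to $\lfloor j/2\rfloor$ ages, two visits to one further age if $j$ is odd, and one visit to each of the rest. Taking the geometric mean over all such assignments gives

$$v_\lambda\lesssim\prod_l\big\{\beta_l^{\,p-j}\,v_2(h_l,b_l)^{1\{j\text{ odd}\}}\big\}^{1/p}.$$

We have $1\le\beta\le1/h$, $\beta v_2\lesssim1/h$ and $v_2\lesssim\min(\beta,h^{-1/2})$. It follows that $v_\lambda\lesssim(\prod_lh_l)^{-\gamma}$. This extends to larger $m$, since $v_\lambda$ is nonincreasing in $m$.

When $m<2p$, the bound is attained by taking every block equal to $(h,1)$. When $m=2p$ with $p$ odd, it is attained with every block equal to $(h,h^{1/2})$, because at most $(p-1)/2$ ages can receive three or more visits. When $\gamma=0$, we use $\rho_n\gtrsim n^{-1/2}$. Balancing the two terms in $\rho_n$ gives $\rho_n\asymp n^{-2/(4+\gamma)}$. □

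6.2. *Proof of Theorem* 3.2. (i) Put $e_n(h)=(nhI_m(h)^{1/2})^{-1/2}$ and $b^*=I_m(h)^{-1/2}\le2$. Then

$$V_m(h,b)/n\asymp e_n(h)^2\min(b/b^*,\,b^*/b).$$

The lower bound is (6.7) with $b\asymp b^*$.

The hypothesis of (i) means that $\kappa_m<2$. By Lemma 6.1, there is $\gamma_0>0$ such that

$$(h/h')^{\gamma_0}\lesssim e_n(h')/e_n(h)\le(h/h')^{1/2},\qquad h'\le h .$$

In particular, $\varrho_n$ exceeds $n^{-1/2}$ by a power of $n$. When $r\ge1$, the roots contribute $O(n^{-1/2}\log n)$ to (6.6), which is negligible. When $r<1$, they satisfy the same bounds as the other blocks. It also follows that $\eta^{1-\vartheta}\lesssim\rho_n\lesssim\varrho_n$.

Let $h_n$ be the smallest $h\in\mathbb D$ with $h^r\ge e_n(h)$. Then $e_n(h_n)\le\varrho_n$ and $(h_n/2)^r\le\varrho_n$. Summing first over $b$, the blocks with $h\ge h_n$ contribute $O(\sum_{h\ge h_n}e_n(h))=O(\varrho_n)$ to (6.6). For the others we use $\min(x,y)\le x^{1-\vartheta}y^\vartheta$. For small $\vartheta$, their contribution is at most a constant times

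$$\sum_{h<h_n}h^{r(1-\vartheta)}e_n(h)^\vartheta\lesssim\varrho_n\sum_{h<h_n}(h/h_n)^{r(1-\vartheta)-\vartheta/2}\lesssim\varrho_n .$$

(ii) Here $I_m(h)\gtrsim h^{-2}$, so $v_m\lesssim h/b$ for every block. Retain all blocks with $a\ge\eta$, and use the same visit as $T_0$ in each. The omitted blocks and the relabeling cost $O(\eta^{1-\vartheta})=O(n^{-1/2})$. By Lemma 6.3 and Minkowski's inequality, one subject's sum of block estimates has conditional root mean square at most a constant times

$$\sum_{b\ge\eta}\ \sum_{h\le b}(h/b)^{1/2}b^{-1/2}\omega_b(y-Y^*)\lesssim(|y-Y^*|+\eta)^{-1/2}.$$

The square of this has integral $O(\log n)$ over $[-3,3]$, which proves the upper bound. The bound $R_n\gtrsim n^{-1/2}$ is contained in Theorem 3.1.

If $m=3$ or $r<5/2$, then $I_k(h)\lesssim h^{-2}$ for all $k\le m$, so $V_k(h,h)\gtrsim1$. We use all the scales $h=b\ge n^{-1/(2r)}$ at once; their number is $N_n\asymp\log n$. In Lemma 6.5 take the functions

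$$S_{h,z}=c\,n^{-1/2}h^{-r}S_z,$$

where $S_z$ is formed with the pair $(h,h)$. For small $c$ their absolute values sum to at most $1/2$. By Lemma 6.4(b) and the Cauchy–Schwarz inequality,

$$n\,|E\bar S_{h,z}\bar S_{h',z'}|\lesssim(h'/h)^{1/2},\qquad h'\le h .$$

For $|y|\le y_0$, let $\mathbf v$ equal $N_n^{-1/2}$ at the center nearest to $y$ on each scale, and zero elsewhere. It satisfies the hypothesis of Lemma 6.5. All the $G_z(y)$ have the same sign, so the Bayes risk for $F(y)$ is $\gtrsim(N_n/n)^{1/2}$. Integration over $y$ gives the result.

(iii) A bounded density gives $E\omega_b(y-Y^*)\lesssim b$ and $E(|y-Y^*|+\eta)^{-1}\lesssim\log n$. In the upper bounds above we may therefore replace integration over $y$ by expectation over $Y^*$. Let $\epsilon$ be the rate in (i) or (ii). Uniformly in $y$, we obtain $|\hat F(y)-F(y)|\le A_1(y)+A_2(y)$, with $EA_1(y)^2\lesssim\epsilon^2$ and $EA_2(y)\lesssim\eta^{1-\vartheta}$. The second term accounts for the relabeling. By (2.2) and Markov's inequality,

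$$E|\hat Q(\tau)-Q(\tau)|\le\int_{-3}^3P\{|\hat F(y)-F(y)|\ge c|y-Q(\tau)|\}\,dy\lesssim\epsilon+\eta^{1-\vartheta}\log n\lesssim\epsilon$$

for small $\vartheta$. □

6.3. *Proof of Theorem* 3.3. *Upper bound.* It suffices to estimate $H$ in $L^1$. Given $\hat H$, put $\hat f(x)=\int_2^3\hat H(x,y)\,dy$. Let $\hat C$ be $\hat H/\hat f$ truncated to $[0,1]$, with $\hat C=0$ if $\hat f\le0$. Then

$$f|\hat C-C|\le|\hat H-H|+2|\hat f-f|,$$

so (2.2), applied for each $x$, gives a chart with loss $O(\|\hat H-H\|_1)$.

We may assume that $\rho_n^c<1$. Let $b_0$ be the smallest element of $\mathbb D$ with $b_0^s>\rho_n^c$. Smoothing $H$ in each coordinate of $x$ with the kernel $b_0^{-1}K(\cdot/b_0)$ changes it by $O(b_0^s)=O(\rho_n^c)$, since all moments of $K$ of positive order vanish.

This kernel equals $\sum_{b\ge b_0}\psi_b'$. The smoothed function therefore has the expansion (4.1), restricted to $\underline b_\lambda\ge b_0$, with $\psi_b'$ in place of $\psi_b$ in the first $d$ coordinates. The functions $b\psi_b'$ have the two properties of $\psi_b$ stated before Lemma 6.2. We use the same estimator, truncated to $[0,L]$. The proof of (6.6) applies with each term divided by $\Pi_\lambda$, and gives

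$$E\|\hat H-H\|_1\lesssim\rho_n^c+\sum_{\underline b_\lambda\ge b_0,\ a_\lambda\ge\eta}\frac{\min\{a_\lambda,(v_\lambda/n)^{1/2}\}}{\Pi_\lambda}+\eta^{1-\vartheta}b_0^{-d}.$$

Each summand is at most $\rho_n^c$, because $\underline b_\lambda^{\,s}>\rho_n^c$. The tuple consisting of $d$ roots $(b_0,b_0)$ followed by $(1,1)$ shows that $n^{-1/2}b_0^{-d}\le\rho_n^c$. This bounds the last term. Hence $R_n^c\lesssim\rho_n^c\log^{2p}n$.

*Lower bound.* Choose $\lambda$ for which the minimum in the definition of $\rho_n^c$ has a value $\epsilon\ge\rho_n^c/2$. Then $\epsilon\gtrsim n^{-1/2}$. Every $b_l$ is at least $\min(\epsilon,\epsilon^{1/s})$, so $\log(2/b_l)\lesssim\log n$.

Take $N\ge s+3$ in the baseline model. If $(h_l,b_l)$ is not a root, let $S_{l,z}$ be the function $S_z$ for this pair. If it is a root, let $S_{l,z}$ be $b_l$ times the function $S_z$ for the pair $(1,b_l)$. Write $a_l$ for the amplitude of the $l$th block, and $G_{l,z}$ for the corresponding function $G$. In both cases Lemma 6.4 gives

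$$\sum_z|S_{l,z}|\lesssim1,\qquad E\bar S_{l,z}^2\lesssim\frac{a_l^2\log^mn}{v_k(h_l,b_l)},\qquad|G_{l,z}^{(j)}|\lesssim a_lb_l^{-j}\quad(j\le N-1).$$

Also $|G_{l,z}(z)|\gtrsim a_l$ for $\gtrsim1/b_l$ centers, and the $G_{l,z}$ have compact supports with bounded overlap. Together with Lemma 6.4(a), this yields

$$(6.9)\qquad\int\max_z|G_{l,z}'|\gtrsim a_l/b_l,\qquad\int\max_z|G_{l,z}|\gtrsim a_l .$$

Put $S_{\mathbf z}=\mu\prod_lS_{l,z_l}$, where $\mu=c\,\epsilon\,\Pi_\lambda/(a_\lambda\log^{mp}n)\le c$. As before, $\sum|S_{\mathbf z}|\le1/2$ and $nE\bar S_{\mathbf z}^2\lesssim1$. Reweighting changes $H$ by

$$\mu\sum_{\mathbf z}\theta_{\mathbf z}\,G_{p,z_p}(y)\prod_{l\le d}G_{l,z_l}'(x_l).$$

The Hölder norm of this change in $x$ is $O(\mu a_\lambda\Pi_\lambda^{-1}\underline b_\lambda^{-s})=O(c)$. The baseline $H$ has bounded Hölder norm, so Assumption 4 holds for large $L$. Apply Lemma 6.5 at each $(x,y)$, using the $\mathbf z$ whose coefficient is largest in absolute value. By (6.9), the integrated Bayes risk for $H$ is

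$$\gtrsim\mu a_\lambda/\Pi_\lambda\gtrsim\rho_n^c/\log^{mp}n .$$

Since $ES_{p,z}=0$, the density $f$ is the same in all these models. Given a chart $\hat Q$, let $\hat C(\cdot|x)$ be the distribution function of $\hat Q(U|x)$ for uniform $U$. Then $f\hat C$ estimates $H$ with $L^1$ error at most the loss of $\hat Q$. The lower bound therefore applies to $R_n^c$.

*The case $r=s=2$.* For any $\lambda$, let $\epsilon$ be the value of the minimum. Then $b_l\ge\epsilon^{1/2}$ for $l\le d$, $a_\lambda/\Pi_\lambda\ge\epsilon$, and $n\epsilon^2\le v_\lambda/\Pi_\lambda^2$. We claim that

$$(6.10)\qquad v_\lambda/\Pi_\lambda^2\lesssim\epsilon^{-d-(2-\nu)/4}.$$

Let $\mathcal N$ be the set of $l\le d$ whose blocks are not roots. In the notation of (6.8),

$$\epsilon\le a_\lambda/\Pi_\lambda\le\prod_{l\le p}\beta_l^{-2}\prod_{l\in\mathcal N}b_l .$$

One visit per age gives $v_\lambda\lesssim\prod_l\beta_l\le\epsilon^{-1/2}\prod_{l\in\mathcal N}b_l^{1/2}$. Hence $v_\lambda/\Pi_\lambda^2\lesssim\epsilon^{-d-(2-|\mathcal N|)/4}$, which proves (6.10) when $|\mathcal N|\ge\nu$.

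If $\nu=1$ and $\mathcal N$ is empty, giving two visits to the last age yields $v_\lambda\lesssim a_p^{-1/4}\le\epsilon^{-1/4}$. If $\nu=2$ and $|\mathcal N|\le1$, at most two of the $\beta_l$ exceed 1. Giving three visits to the age with the largest $\beta_l$ then yields $v_\lambda\lesssim1$. Since $\Pi_\lambda^{-2}\le\epsilon^{-d}$, (6.10) holds in all cases. It gives $\epsilon\lesssim\epsilon_n:=n^{-4/(4d+10-\nu)}$.

To attain this order, take the first $d$ blocks to be roots with $b_l\asymp\epsilon_n^{1/2}$. With $h\asymp\epsilon_n^{1/2}$ a power of $1/4$, take the last block to be $(h,1)$, $(h,h^{1/2})$ or $(1,1)$ according as $\nu=0$, 1 or 2. Thus $\rho_n^c\asymp\epsilon_n$. □

## REFERENCES

[1] CAI, T. T. and YUAN, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39** 2330–2355.

[2] CANDÈS, E. J. and DONOHO, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57** 219–266.

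[3] CARROLL, R. J. and RUPPERT, D. (2006). Discussion: Conditional growth charts. *Ann. Statist.* **34** 2098–2104.

[4] CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. and GALICHON, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78** 1093–1125.

[5] COLE, T. J. (1994). Growth charts for both cross-sectional and longitudinal data. *Statistics in Medicine* **13** 2477–2492.

[6] GILES, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

[7] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[8] HALL, P., MÜLLER, H.-G. and WANG, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34** 1493–1517.

[9] KIM, S. and CHO, H. R. (2018). Efficient estimation in the partially linear quantile regression model for longitudinal data. *Electron. J. Stat.* **12** 824–850.

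[10] LI, Y. and HSING, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* **38** 3321–3351.

[11] LIN, X. and CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95** 520–534.

[12] PATILEA, V. and SAIDI, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

[13] PATTERSON, H. D. (1950). Sampling on successive occasions with partial replacement of units. *J. Roy. Statist. Soc. Ser. B* **12** 241–255.

[14] ROBINS, J. M., ROTNITZKY, A. and ZHAO, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

[15] SMOLYAK, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

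[16] THOMPSON, M. L. (2006). Discussion: Conditional growth charts. *Ann. Statist.* **34** 2119–2125.

[17] WANG, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90** 43–52.

[18] WEI, Y. and HE, X. (2006). Conditional growth charts. *Ann. Statist.* **34** 2069–2097.

[19] WEI, Y. and HE, X. (2006). Rejoinder: Conditional growth charts. *Ann. Statist.* **34** 2126–2131.

[20] YAO, R., NITANDA, A., CHEN, X. and YANG, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.
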